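\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
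\title{Pseudo-Wigner Matrices:\\ Upper and Lower Bounds of Order $1/r$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Kolmogorov distance between the semicircular law and the spectrum of an $N\times N$ symmetric sign matrix whose entries are only $k$-wise independent. For $k=2\gamma r$ and $r=O(\log N)$, Soloveychik, Xiang and Tarokh gave a high probability bound of order $1/r$. We prove that for all $r\ge r_0(\eps)$ and $\gamma\le c\log N$, the distance exceeds $(2+\eps)/r$ with probability at most $r(C_\eps r\log^2N/N)^{2\gamma}$. With a suitable $\gamma$, this allows $r$ to be of order $N/\log^2N$. We then show that the order $1/r$ cannot be improved in general: for every fixed $k$ and all large $N$, there is a $k$-independent ensemble in which \emph{every} matrix is at distance at least $c/k$ from the semicircular law. In particular, no fixed order of independence implies that law for sign matrices. For fixed $r$ and $\gamma$ and large $N$, we also show that distance $c/r$ can occur with probability $N^{-\gamma}$ in a $2\gamma r$-independent ensemble.
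\end{abstract}

\section{Introduction}
The spectrum of a large symmetric matrix filled with independent fair signs follows, after scaling, the semicircular law \cite{wigner}. Drawing such a matrix takes about $N^2/2$ random bits. A standard way to save randomness is to require independence only of every $k$ entries. This raises the question of how much of Wigner's law survives for a given $k$.

Soloveychik, Xiang and Tarokh \cite{sxt} called the resulting sets of matrices \emph{pseudo-Wigner ensembles}. Their main theorem bounds the Kolmogorov distance between the spectrum of a $2r$-independent matrix and the semicircular law by a quantity of order $1/r$. It requires $r\le q\log_2N$ with $q<e$, and its failure probability is $rN^{-2(1-\alpha)}$ with $q/e<\alpha<1$. Their second theorem lowers this probability under $2\gamma r$-independence. These results do not cover faster growth of $r$. They also leave open whether the error $1/r$ is real. Finitely many moments do not determine a probability measure, but sign matrices with exactly independent $k$-tuples of entries are much more constrained than measures with prescribed moments.

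Later work went in other directions. Spectral norms of pseudo-Wigner matrices were studied in \cite{st}, following earlier eigenvalue bounds for $k$-wise independent graphs \cite{an}. The semicircular law was obtained for particular circulant matrices \cite{sxt2,chan} and for Gram matrices of randomly chosen codewords \cite{ckx,cx}. Chen and Li \cite{cl} proved that for entries with Gaussian marginals, $C\log N$-wise independence determines the eigenvalue law asymptotically once a fixed amount of Gaussian noise is added. In the negative direction, \cite{bhjk} contains a real-valued low-rank model in which the top eigenvalue detects what low-degree polynomials miss, and \cite{mao} constructs graphs with exactly independent small sets of edges that an efficient test tells from random ones. We know of no earlier lower bound on the Kolmogorov distance for $k$-independent sign matrices that holds for every $k$ and stays positive as $N\to\infty$.

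This paper makes three contributions. First, we remove the logarithmic restriction on $r$, obtain the constant $2+\eps$ for large $r$, and reduce the failure probability (Theorem \ref{th:up}). Second, we prove a lower bound of the same order for every fixed order of independence and all large $N$ (Theorem \ref{th:low}). This is the main part of the work. Third, again for fixed parameters, we show that the exponent of $N$ in the failure probability has the right order (Theorem \ref{th:tail} and Corollary \ref{cor}).

Several tools are borrowed. Sandwiching by polynomials is the usual approach to limited independence, see e.g.\ \cite{bgp}, and we use Selberg's polynomials for it. The link between non-backtracking walks and Chebyshev polynomials is taken from \cite{sodin}, and the Hermite structure of subgraph counts from \cite{janson}. The correction step in Theorem \ref{th:tail} follows \cite{oz}.

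Section \ref{sec:not} fixes the notation, and Section \ref{sec:main} states the theorems. Section \ref{sec:con} builds the ensembles behind the lower bounds. Section \ref{sec:bch} applies the upper bound to dual BCH codes, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Notation}
\label{sec:not}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$. The letters $c,C$ denote positive constants whose values may change.

\noindent\textbf{Spectra.} Let $S_N$ be the set of symmetric $N\times N$ matrices with entries $\pm\frac1{2\sqrt N}$, and let $\W_N$ be uniform on $S_N$. Let $F_\A$ be the empirical distribution function of the eigenvalues of $\A$, and let $F_{sc}$ be the distribution function with density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$. Put
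\begin{equation*}
\Delta(\A)=\sup_x|F_\A(x)-F_{sc}(x)|.
\end{equation*}
Let $\mathcal M_N$ be the set of symmetric $N\times N$ matrices with zero diagonal and $\pm1$ entries elsewhere. For $\M\in\mathcal M_N$ put $\Delta_0(\M)=\Delta(\M/(2\sqrt N))$. Filling the diagonal with signs moves each scaled eigenvalue by at most $\frac1{2\sqrt N}$, so it changes the distance by at most $N^{-1/2}$.

\noindent\textbf{Signed subgraph counts.} Graphs are simple and have no isolated vertices. A graph $H$ has $v(H)$ vertices, $e(H)$ edges and $a_H$ automorphisms. Let $\mathcal H_k$ be the set of isomorphism types with $1\le e(H)\le k$, and let $\mathcal G_k$ consist of the connected ones. For a graph $H$ on a subset of $[N]$, let $\chi_H(\M)$ be the product of $M_{ij}$ over its edges. For an abstract graph $H$ set
\begin{equation*}
\sigma_H(\M)=\sum_{\iota}\chi_{\iota(H)}(\M),\qquad Z_H(\M)=N^{-v(H)/2}\sigma_H(\M),
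\end{equation*}
where $\iota$ runs over the injections of the vertices into $[N]$. For the empty graph, $\sigma_\emptyset=Z_\emptyset=1$.

\section{Pseudo-Wigner Ensembles}
\label{sec:main}
\subsection{Known Facts}
\begin{lemma}[Theorem 1.4 from \cite{gntt}, for sign entries]
\label{lem:gntt}
There are absolute constants $c,C$ such that
$\PP[\Delta(\W_N)\ge t]\le(C\log^2N/(tN))^p$ for all $t>0$ and $1\le p\le c\log N$.
\end{lemma}

The next lemma combines the convergence $\|\W_N\|\to1$ \cite{fk} with Talagrand's inequality for convex Lipschitz functions \cite{tal}.
\begin{lemma}
\label{lem:norm}
There is an absolute $c>0$ such that for $\delta>0$, $N\ge N_0(\delta)$ and all $s\ge\delta$, we have $\PP[\|\W_N\|>1+s]\le4e^{-cNs^2}$.
\end{lemma}

\begin{lemma}[Selberg, see Chapter 1 of \cite{mont}]
\label{lem:selberg}
For every arc $I\subset\mathbb R/2\pi\mathbb Z$ and every $d\in\mathbb N$, there are real trigonometric polynomials $\psi^-\le1_I\le\psi^+$ of degree at most $d$ with $\int_0^{2\pi}|\psi^\pm-1_I|\,d\vartheta=\frac{2\pi}{d+1}$.
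\end{lemma}

\subsection{Main Results}
\begin{definition}[\cite{sxt}]
A nonempty set $\mathcal A_N^k\subset S_N$ is a \textbf{$k$-independent pseudo-Wigner ensemble} if, for $\A_N$ uniform on it, any $k$ entries on or above the diagonal are independent and centered.
\end{definition}

\begin{theorem}
\label{th:up}
There is an absolute $c_0>0$, and for each $\eps\in(0,1]$ there are $r_0(\eps)$ and $C_\eps$, with the following property. Let $r\ge r_0(\eps)$ and $1\le\gamma\le c_0\log N$ be integers. If $\A_N$ is uniform on any ensemble $\mathcal A_N^{2\gamma r}$, then
\begin{equation}
\label{eq:up}
\PP\left[\Delta(\A_N)>\frac{2+\eps}r\right]\le r\left(\frac{C_\eps\,r\log^2N}{N}\right)^{2\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:up}.
\end{proof}

For $\gamma=1$, the right-hand side is $N^{-2+o(1)}$ in the range of \cite{sxt}, and it tends to zero whenever $r=o(N^{2/3}/\log^{4/3}N)$.

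\begin{rem}
The bound in \cite{sxt} is stated as $1/r$, but the argument given there does not yield the constant $1$. Its smoothing term equals $48e/(\pi^2\rho^{1+1/\rho})$ with $\rho\in\{r-1,r\}$, and the last step treats this as smaller than $1/\rho$. Since $\rho^{1/\rho}\to1$, the term is about $13.2/r$. Theorem \ref{th:up} replaces $13.2$ by $2+\eps$. We do not claim the constant $1$.
\end{rem}

\begin{theorem}
\label{th:low}
There is an absolute $c_1>0$ such that for every $k\in\mathbb N$ and $N\ge N_0(k)$, some ensemble $\mathcal A_N^k$ satisfies
\begin{equation*}
\Delta(\A)\ge\frac{c_1}k\qquad\text{for all }\A\in\mathcal A_N^k.
\end{equation*}
\end{theorem}

\begin{theorem}
\label{th:tail}
For all $r,\gamma\in\mathbb N$ and $N\ge N_0(r,\gamma)$, some ensemble $\mathcal A_N^{2\gamma r}$ satisfies
\begin{equation*}
\PP\left[\Delta(\A_N)\ge\frac{c_1}r\right]\ge N^{-\gamma}.
\end{equation*}
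\end{theorem}

Both theorems are proved in Section \ref{sec:con}.

\begin{cor}
\label{cor}
There are absolute $c,C>0$ such that for $C/k\le\delta\le c$ and $N\ge N_0(k,\delta)$,
\begin{equation*}
N^{-Ck\delta}\le\max_{\mathcal A_N^k}\PP[\Delta(\A_N)\ge\delta]\le N^{-ck\delta}.
\end{equation*}
\end{cor}
\begin{proof}
For the upper bound use Theorem \ref{th:up} with $\eps=1$, $r=\lceil4/\delta\rceil$ and $\gamma=\lfloor k/(2r)\rfloor$. For the lower bound use Theorem \ref{th:tail} with $r=\lfloor c_1/\delta\rfloor$ and $\gamma=\lceil k/(2r)\rceil$. In both cases $\gamma$ is of order $k\delta$.
\end{proof}

\section{A Construction of Ensembles Far from the Semicircular Law}
\label{sec:con}
We border a truly random matrix with a small proportion, of order $1/m$, of new rows and columns. Their correlations are governed by non-backtracking walks of length about $m$ in the original matrix. This displaces the spectral distribution by order $1/m$, while the counts $Z_H$ of small graphs stay bounded. A second border then cancels these counts exactly on average. In this section and in Appendices \ref{app:model} and \ref{app:exact}, $N\to\infty$ with all other parameters fixed, and implied constants may depend on those parameters.

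\subsection{The Bordered Matrix}
Fix an integer $m\ge6$. Set $\kappa=10^{-18}$, $q=\lfloor\kappa N/m\rfloor$ and $n=N-q$; we have not optimized the constants. Let $\Y\in\mathcal M_n$ and $\Y'\in\mathcal M_q$ be independent and uniform. Define
\begin{equation*}
(\B_j)_{ii'}=\sum Y_{i_0i_1}Y_{i_1i_2}\cdots Y_{i_{j-1}i_j},
\end{equation*}
where the sum is over the walks from $i_0=i$ to $i_j=i'$ with $i_l\ne i_{l+1}$ and $i_l\ne i_{l+2}$. Then $\B_1=\Y$, $\B_2=\Y^2-(n-1)\I$, and $\B_{j+1}=\Y\B_j-(n-2)\B_{j-1}$ for $j\ge2$. Hence $n^{-j/2}\B_j$ is a polynomial in $\Y/(2\sqrt n)$ whose coefficients tend to those of $U_j$ (cf.\ \cite{sodin}). Put
\begin{equation*}
\U=\tfrac14\left(n^{-m/2}\B_m-n^{-(m-2)/2}\B_{m-2}\right).
\end{equation*}
Since $\frac14(U_m-U_{m-2})=\frac12T_m$, there is $\delta_m>0$ such that for large $N$ we have $\|\U\|\le1$ on the event $\mathcal E=\{\|\Y\|\le(2+\delta_m)\sqrt n\}$. By Lemma \ref{lem:norm}, $\PP[\mathcal E^c]\le e^{-cN}$.

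Let $\V$ be the $q\times q$ Hartley matrix, $V_{ab}=q^{-1/2}(\cos\frac{2\pi ab}q+\sin\frac{2\pi ab}q)$. It is symmetric and orthogonal, and $|V_{ab}|\le\sqrt{2/q}$. Its trace is therefore $O(\sqrt q)$, so each of its eigenvalues $\pm1$ has multiplicity $q/2+O(\sqrt q)$.

Set $\K=\U\otimes\V$ on $\mathcal E$ and $\K=0$ otherwise. Given $\Y$, let $\Gamma$ be a centered Gaussian $n\times q$ array with covariance $\I+\K$. Given $\Y$ and $\Gamma$, let $\X$ have independent sign entries with means $\sin\Gamma_{ia}$. These variables are independent of $\Y'$. With an independent uniform diagonal sign matrix $\D$, define
\begin{equation}
\label{eq:M}
\M=\D\begin{pmatrix}\Y&\X\\ \X^T&\Y'\end{pmatrix}\D\in\mathcal M_N.
\end{equation}

\begin{lemma}
\label{lem:spec}
Let $c_2=10^{-4}\kappa$. For large $N$, $\PP[\Delta_0(\M)\ge c_2/m]\ge3/4$.
\end{lemma}

\begin{lemma}
\label{lem:four}
For every graph $H$, $\E Z_H(\M)=O\big(N^{\frac12\lfloor e(H)/(m-2)\rfloor}\big)$.
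\end{lemma}

These two lemmas are proved in Appendix \ref{app:model}.

\subsection{From Bounded Counts to Exact Independence}
Define Hermite polynomials by $\sum_jh_j(x;a)t^j/j!=e^{tx-at^2/2}$. The first of the following three lemmas is classical. All three are proved in Appendix \ref{app:exact}.

\begin{lemma}[cf.\ \cite{janson}]
\label{lem:alg}
The following hold on $\mathcal M_N$.
\begin{enumerate}
\item[(i)] $Z_HZ_G$ is a linear combination of the $Z_{H'}$ with $0\le e(H')\le e(H)+e(G)$, with coefficients $O(1)$.
\item[(ii)] Suppose $H$ has $j_G$ components isomorphic to $G$, for each connected $G$. Then $Z_H-\prod_Gh_{j_G}(Z_G;a_G)$ is a linear combination of the $Z_{H'}$ with $0\le e(H')\le e(H)$, with coefficients $O(N^{-1/2})$.
\item[(iii)] Under the uniform measure, the $Z_G$, $G\in\mathcal G_k$, converge jointly in distribution to independent $\mathcal N(0,a_G)$ variables.
\end{enumerate}
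\end{lemma}

\begin{lemma}[Completion]
\label{lem:comp}
Fix $k$, $b\in(0,1)$ and $L>0$. Let $N$ be large, $N_1=\lfloor(1-b)N\rfloor$ and $N_2=N-N_1$. Suppose $\M_1\in\mathcal M_{N_1}$ satisfies $|Z_H(\M_1)|\le L$ for all $H\in\mathcal H_k$. Then there is a probability measure $\nu$ on the matrices in $\mathcal M_N$ with upper left block $\M_1$, with all atoms at most $2^{-N_1N_2}$, such that $\E_\nu Z_H=0$ for all $H\in\mathcal H_k$.
\end{lemma}

\begin{lemma}[From measures to sets]
\label{lem:set}
Fix $k$, $a>0$ and an integer $\gamma\ge0$, and let $N$ be large. Let $\nu$ be a probability measure on $\mathcal M_N$ with all atoms at most $e^{-aN^2}$ and $\E_\nu Z_H=0$ for all $H\in\mathcal H_k$. Let $\mathcal B\subset\mathcal M_N$ be invariant under relabeling of $[N]$, with $\nu(\mathcal B)\ge N^{-\gamma}$. Then there is an ensemble $\mathcal A_N^k$ in which the off-diagonal part of $2\sqrt N\A_N$ lies in $\mathcal B$ with probability at least $N^{-\gamma}$.
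\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:low}]
Take $m=2k+4$ and $b=c_2/(4m)$, and consider (\ref{eq:M}) at order $N_1=\lfloor(1-b)N\rfloor$. Since $2k<m-2$, Lemmas \ref{lem:four} and \ref{lem:alg}(i) give $\E Z_H^2=O(1)$ for $H\in\mathcal H_k$. So for some $L=L(k)$, with probability at least $3/4$ all these counts are at most $L$ in absolute value. By Lemma \ref{lem:spec}, some outcome $\M_1$ has this property and also satisfies $\Delta_0(\M_1)\ge c_2/m$.

Let $\mathcal B$ consist of the matrices in $\mathcal M_N$ that contain $\M_1$, up to relabeling, as a principal submatrix. Lemma \ref{lem:comp} and Lemma \ref{lem:set} with $\gamma=0$ give an ensemble $\mathcal A_N^k$ all of whose matrices come from $\mathcal B$.

By interlacing, the spectral distribution function of a matrix in $\mathcal B$ differs from that of $\M_1$ by at most $N_2/N=b+o(1)$. The scalings differ by the factor $s=\sqrt{N_1/N}$, and $\sup_x|F_{sc}(sx)-F_{sc}(x)|\le|\log s|/\pi\le b$. Thus every $\A\in\mathcal A_N^k$ satisfies
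\begin{equation*}
\Delta(\A)\ge\frac{c_2}m-2b-o(1)\ge\frac{c_2}{3m}.
\end{equation*}
Since $m\le6k$, we may take $c_1=c_2/18$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
Let $k=2\gamma r$ and $m=2r+4$. Let $\mu$ be the law of (\ref{eq:M}) and $u$ the uniform measure on $\mathcal M_N$. By Lemma \ref{lem:four}, $\E_\mu Z_H=O(N^{\gamma/2})$ for $H\in\mathcal H_k$.

Consider the vectors $(\E_uf,(\E_u[fZ_H])_{H\in\mathcal H_k})$ with $f:\mathcal M_N\to[-1,1]$. They form a compact convex set with support function $\lambda\mapsto\E_u|P_\lambda|$, where $P_\lambda=\lambda_0+\sum_H\lambda_HZ_H$. Bonami's inequality $\|P_\lambda\|_4\le3^{k/2}\|P_\lambda\|_2$ and H\"older's inequality give $\|P_\lambda\|_1\ge3^{-k}\|P_\lambda\|_2$. The functions $1$ and $Z_H$ are mutually orthogonal, and $\E_uZ_H^2\to a_H\ge1$. So the set contains a ball about the origin whose radius does not depend on $N$.

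Put $\eta=2N^{-\gamma}$. For large $N$ we can therefore choose $f$ with $\E_uf=0$ and $\E_u[fZ_H]=-\frac\eta{1-\eta}\E_\mu Z_H$. The probability measure
\begin{equation*}
\nu=\eta\mu+(1-\eta)(1+f)u
\end{equation*}
has $\E_\nu Z_H=0$ for all $H\in\mathcal H_k$. Its atoms are at most $2^{1-\binom n2}$, because the upper left block of (\ref{eq:M}) is uniform. By Lemma \ref{lem:spec}, the set $\mathcal B=\{\Delta_0\ge c_2/m\}$ has $\nu(\mathcal B)\ge N^{-\gamma}$. Lemma \ref{lem:set} finishes the proof, since $c_2/m-N^{-1/2}\ge c_1/r$ for large $N$.
\end{proof}

\section{Consequences for Dual BCH Ensembles}
\label{sec:bch}
The construction in \cite{sxt} fills the upper triangle with a random word of a dual BCH code of length less than $N^2+N+1$. For designed distance $k+1$ with $k$ even, the ensemble is $k$-independent and the dual code has dimension $O(k\log N)$ \cite{ms}.

\begin{prop}
For large $N$, dual BCH ensembles achieve each of the following with probability at least $1-N^{-2}$:
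\begin{itemize}
\item $\Delta(\A_N)\le N^{-a}$ from $O(N^a\log N)$ random bits, for any fixed $a\in(0,1)$;
\item $\Delta(\A_N)=O(\log^2N/N)$ from $O(N)$ random bits.
\end{itemize}
\end{prop}
\begin{proof}
Use Theorem \ref{th:up} with $\eps=1$. In the first case take $r=\lceil3N^a\rceil$ and $\gamma=\lceil2/(1-a)\rceil$. In the second take $\gamma=\lfloor c_0\log N\rfloor$ and $r=\lfloor cN/\log^2N\rfloor$ with $c$ small enough.
\end{proof}

The second accuracy is the one that Lemma \ref{lem:gntt} provides under full independence.

\section{Conclusions}
\label{sec:end}
For fixed large $r$ and $N\to\infty$, the best high probability bound on the Kolmogorov distance that holds for all $2r$-independent pseudo-Wigner ensembles lies between $c_1/(2r)$ and $(2+\eps)/r$. The upper bound persists for $r=o(N^{2/3}/\log^{4/3}N)$, and up to order $N/\log^2N$ with a logarithmic factor more independence. We have not determined the best constant. Our lower bounds are existence results for $N\ge N_0(k)$, and we do not know whether they hold when $k$ grows as a power of $N$.

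\appendices
\section{Proof of Theorem \ref{th:up}}
\label{app:up}
We take $c_0\le1$. We may assume that $r\le N/\log^2N$ and that $N$ is large in terms of $\eps$, since otherwise the right-hand side of (\ref{eq:up}) exceeds $1$ for a suitable $C_\eps$. Put $d=2\lfloor r/2\rfloor$, $\delta=\eps/20$ and $R=(1+\delta)^2$.

\emph{Sandwiching on an interval.} Fix $x\in[-1,1]$ and apply Lemma \ref{lem:selberg} to the arc $I=\{\vartheta:R\cos\vartheta\le x\}$. After averaging over $\vartheta\mapsto-\vartheta$ we may assume that $\psi^\pm$ are even. Then $\psi^\pm(\vartheta)=P^\pm(R\cos\vartheta)$ for polynomials $P^\pm$ of degree at most $d$, and $P^-\le1_{(-\infty,x]}\le P^+$ on $[-R,R]$. In the variable $\vartheta\in[0,\pi]$ the semicircular law has density at most $2R/\pi$, so
\begin{equation}
\label{eq:gap}
\left|\int P^\pm dF_{sc}-F_{sc}(x)\right|\le\frac{2R}{d+1}\le\frac{2+\eps/4}r.
\end{equation}

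The function $\psi^+-\psi^-$ is nonnegative with mean $2/(d+1)$, and this mean bounds each of its $2d+1$ Fourier coefficients. Hence $\psi^+-\psi^-\le4$ and $|\psi^\pm|\le5$. For $\psi=\psi^\pm$ and $h=1/d$, Taylor's formula and Bernstein's inequality $\|\psi''\|_1\le d\|\psi'\|_1$ give
\begin{equation*}
\frac h2\|\psi'\|_1\le\|\psi(\cdot+h)-\psi\|_1\le\frac{4\pi}{d+1}+2h.
\end{equation*}
Thus $\|\psi'\|_1\le30$, and the total variation of $P^\pm$ on $[-R,R]$ is at most $15$.

\emph{Sandwiching on the line.} By the extremal property of Chebyshev polynomials, $|P^\pm(y)|\le5T_d(y/R)$ for $|y|\ge R$. Let
\begin{equation*}
Q(y)=6(1+\delta)^{-d}\left(1+T_d\left(\frac y{1+\delta}\right)\right).
\end{equation*}
As $d$ is even, $Q\ge0$ on $\mathbb R$. Since $T_d(s)/s^d$ increases on $[1,\infty)$, for $|y|\ge R$ we have $Q(y)\ge6T_d(y/R)\ge|P^\pm(y)|+1$. So the polynomials $L_x^\pm=P^\pm\pm Q$ satisfy
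\begin{equation*}
L_x^-\le1_{(-\infty,x]}\le L_x^+,\qquad|L_x^\pm(y)|\le17\max(1,2|y|)^d
\end{equation*}
on all of $\mathbb R$. Choose $r_0$ so that $12r(1+\delta)^{-d}\le\eps/4$ for $r\ge r_0$. On $[-1-\delta,1+\delta]$ the polynomial $Q$ is then at most $\eps/(4r)$ and has variation at most $1$. In particular, (\ref{eq:gap}) holds for $L_x^\pm$ with the bound $(2+\eps/2)/r$.

\emph{Fluctuations.} Let $\xi_x^\pm(\A)=\frac1N\Tr L_x^\pm(\A)-\int L_x^\pm dF_{sc}$. This is a polynomial of degree at most $r$ in the entries. Its moment of order $2\gamma$ is therefore the same for $\A_N$ and for $\W_N$.

On the event $\|\W_N\|\le1+\delta$, integration by parts gives $|\xi_x^\pm(\W_N)|\le16\Delta(\W_N)$. If $c_0$ is small, Lemma \ref{lem:gntt} applies with $p=4\gamma$, and integrating the tail gives $\|\Delta(\W_N)\|_{2\gamma}\le C\log^2N/N$.

Off this event, $|\xi_x^\pm(\W_N)|\le34(2\|\W_N\|)^d$. Lemma \ref{lem:norm} implies $\E\|\W_N\|^p\le C^p$ for $1\le p\le N$, and $4\gamma d\le N$. By the Cauchy--Schwarz inequality, this part has $L^{2\gamma}$ norm at most
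\begin{equation*}
C^d\exp\left(-\frac{c\delta^2N}{4\gamma}\right)\le\frac1N,
\end{equation*}
because $d\le N/\log^2N$ and $\gamma\le\log N$. Markov's inequality now yields
\begin{equation}
\label{eq:markov}
\PP\left[|\xi_x^\pm(\A_N)|>\frac\eps{4r}\right]\le\left(\frac{Cr\log^2N}{\eps N}\right)^{2\gamma}.
\end{equation}

Let $J=\lceil4r/\eps\rceil$, and define $x_j\in[-1,1]$ by $F_{sc}(x_j)=j/J$ for $0\le j\le J$. By monotonicity,
\begin{equation*}
\Delta(\A_N)\le\frac1J+\max_j|F_{\A_N}(x_j)-F_{sc}(x_j)|\le\frac{2+3\eps/4}r+\max_{j,\pm}|\xi_{x_j}^\pm(\A_N)|.
\end{equation*}
A union bound over the $2(J+1)$ events in (\ref{eq:markov}) proves (\ref{eq:up}). \qed

\section{Analysis of the Bordered Matrix}
\label{app:model}
\begin{proof}[Proof of Lemma \ref{lem:spec}]
The matrix $\D$ does not affect the spectrum, so we omit it.

\emph{Step 1: a phase functional.} Let $\bS$ be a complex square matrix with $\im\bS:=(\bS-\bS^*)/(2i)\succ0$. Its eigenvalues have arguments in $(0,\pi)$. Let $\Theta(\bS)$ be the sum of these arguments. A principal block $\bS_{11}$ has positive definite imaginary part. So does the Schur complement $\bS/\bS_{11}$, whose inverse is a principal block of $\bS^{-1}$. Moreover,
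\begin{equation}
\label{eq:add}
\Theta(\bS)=\Theta(\bS_{11})+\Theta(\bS/\bS_{11}).
\end{equation}
Indeed, the two sides agree modulo $2\pi$ by the determinant formula, they are continuous on the convex set $\{\im\bS\succ0\}$, and they agree at $i\I$.

For $q\times q$ matrices with $\im\bS\succ0$ and $\im\bS_0\succeq\frac12\I$, and for $0<\rho\le\frac14$, we claim that
\begin{equation}
\label{eq:stab}
\|\bS-\bS_0\|_F^2\le\rho^3q\quad\Longrightarrow\quad|\Theta(\bS)-\Theta(\bS_0)|\le8\rho q.
\end{equation}
At most $\rho q$ singular values of $\bS-\bS_0$ exceed $\rho$. Hence the compressions of $\bS$ and $\bS_0$ to some subspace of codimension at most $\rho q$ differ by at most $\rho$ in norm. On the segment joining these compressions the imaginary part is at least $\frac14\I$, so the inverse has norm at most $4$. Differentiating $\im\log\det$ along the segment shows that $\Theta$ changes by at most $4\rho q$. By (\ref{eq:add}), each of the two Schur complements adds a number in $[0,\pi\rho q]$. This proves (\ref{eq:stab}).

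\emph{Step 2: the spectral parameter.} For $\varphi\in[\pi/3,2\pi/3]$ put
\begin{equation*}
g=e^{-1/m-i\varphi},\qquad z=g+g^{-1},\qquad w=\frac{g^m(1-g^2)}{4e}.
\end{equation*}
Then $\im z=2\sinh(1/m)\sin\varphi\ge1/m$. Since $1\le|1-g^2|\le2$, we have $\frac1{4e^2}\le|w|\le\frac1{2e^2}$. A continuous argument of $w^2$ is $-2m\varphi+2\Arg(1-g^2)$. It varies by at least $2\pi m/3-2\pi\ge2\pi$ over the interval, so we can fix $\varphi$ with $w^2$ purely imaginary.

The matrix $\bS_0=g^{-1}(\I+w\V)$ satisfies $\im\bS_0\succeq(\sin\varphi-|w|)\I\succeq\frac12\I$. Its eigenvalues $g^{-1}(1\pm w)$ have multiplicities $q/2+O(\sqrt q)$, so for large $N$
\begin{equation}
\label{eq:shift}
|\Theta(\bS_0)-\Theta(g^{-1}\I)|=\frac q2\arctan|w|^2+O(\sqrt q)\ge5\cdot10^{-4}q.
\end{equation}

\emph{Step 3: the Schur complement.} Let $\R=(z\I-\Y/\sqrt n)^{-1}$, so that $\|\R\|\le m$. The Schur complement of the first block in $z\I-\M/\sqrt n$ is
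\begin{equation*}
\bS=z\I-\frac{\Y'}{\sqrt n}-\frac1n\X^T\R\X.
\end{equation*}
On $[-1,1]$ we have $(z-2y)^{-1}=\sum_{j\ge0}g^{j+1}U_j(y)$, and the $U_j$ are orthonormal for $F_{sc}$. By Wigner's theorem there is thus a set of $\Y\in\mathcal E$ of probability $1-o(1)$ on which
\begin{equation}
\label{eq:traces}
\frac1n\Tr\R=g+o(1),\qquad\frac1n\Tr(\U\R)=\frac{g^{m+1}-g^{m-1}}4+o(1).
\end{equation}
Condition on such a $\Y$. Note that $\|\R\|_F^2=|\im\Tr\R|/\im z\le(1+o(1))mn$.

For $(i,a)\ne(j,b)$, the Gaussian characteristic function gives
\begin{equation*}
\E[X_{ia}X_{jb}]=e^{-1-(U_{ii}V_{aa}+U_{jj}V_{bb})/2}\sinh(U_{ij}V_{ab})=e^{-1}U_{ij}V_{ab}\big(1+O(N^{-1/2})\big).
\end{equation*}
Also $\sum_{ij}|U_{ij}R_{ij}|\le\|\U\|_F\|\R\|_F\le mn$. Therefore
\begin{equation*}
\frac1n\E[\X^T\R\X]=\frac{\Tr\R}n\I+\frac{\Tr(\U\R)}{en}\V
\end{equation*}
up to errors $O(N^{-1})$ off the diagonal and $O(N^{-1/2})$ on it. With (\ref{eq:traces}) and $z-g=g^{-1}$, this gives $\|\E\bS-\bS_0\|_F^2=o(q)$.

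Next let $P$ be a multilinear polynomial in the entries of $\X$. The Efron--Stein inequality gives $\E\var[P(\X)\mid\Gamma]\le\E\|\nabla P(\X)\|^2$. The conditional mean of $P(\X)$ is $P(\sin\Gamma)$, and $\I+\K\preceq2\I$. The Gaussian Poincar\'e inequality and Jensen's inequality then give
\begin{equation*}
\var P(\sin\Gamma)\le2\E\|(\nabla P)(\sin\Gamma)\|^2\le2\E\|\nabla P(\X)\|^2.
\end{equation*}
So $\var P(\X)\le3\E\|\nabla P(\X)\|^2$. Up to an additive constant, $(\X^T\R\X)_{ab}$ is a multilinear quadratic form whose Hessian has Frobenius norm at most $2\|\R\|_F$. Apply the variance bound to this form, and then to its partial derivatives, which are centered linear forms. We get $\var[(\X^T\R\X)_{ab}]\le36\|\R\|_F^2$. Since $qm/n\le2\kappa$,
\begin{equation*}
\E\|\bS-\bS_0\|_F^2\le\frac{q^2}n+\frac{36q^2\|\R\|_F^2}{n^2}+o(q)\le100\kappa q.
\end{equation*}
Take $\rho=10^{-5}$, so that $\rho^3=1000\kappa$. By Markov's inequality and (\ref{eq:stab}), $|\Theta(\bS)-\Theta(\bS_0)|\le8\rho q$ with conditional probability at least $0.9$.

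\emph{Step 4: comparison.} Obtain $\widetilde\M$ by replacing $\X$ with independent fair signs and keeping $\Y$ and $\Y'$. Then $\widetilde\M$ is uniform on $\mathcal M_N$. Step 3 with $\U=0$ shows that its Schur complement satisfies $|\Theta(\widetilde\bS)-\Theta(g^{-1}\I)|\le8\rho q$ with conditional probability at least $0.9$. By (\ref{eq:add}) and (\ref{eq:shift}), with probability at least $0.8-o(1)$,
\begin{equation*}
\big|\Theta(z\I-\M/\sqrt n)-\Theta(z\I-\widetilde\M/\sqrt n)\big|=|\Theta(\bS)-\Theta(\widetilde\bS)|\ge3.4\cdot10^{-4}q.
\end{equation*}
The function $\lambda\mapsto\arg(z-\lambda)$ has total variation $\pi$ on $\mathbb R$. So the left-hand side is at most $\pi N\sup_x|F_\M(x)-F_{\widetilde\M}(x)|\le\pi N(\Delta_0(\M)+\Delta_0(\widetilde\M))$. Since $\Delta_0(\widetilde\M)\to0$ in probability and $3.4>\pi$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:four}]
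Let $H$ be a nonempty graph on a subset of $[N]$, and put $\ell=\lfloor e(H)/(m-2)\rfloor$. If some degree is odd, averaging over $\D$ gives $\E\chi_H(\M)=0$. Otherwise $\D$ cancels and $v(H)\le e(H)$. It then suffices to prove, uniformly in the position of $H$, that
\begin{equation}
\label{eq:chi}
\E\chi_H(\M)=O(N^{(\ell-e(H))/2}).
\end{equation}
The expectation vanishes if $H$ uses an entry of $\Y'$. So let $H$ consist of a graph $H_0$ with $e_0$ edges in $\Y$ and a set $H_1$ of $e_1$ entries of $\X$.

Writing each sine through exponentials, we get
\begin{equation*}
\E[\chi_{H_1}\mid\Y]=(2i)^{-e_1}\sum_{s\in\{\pm1\}^{H_1}}\Big(\prod_{\alpha\in H_1}s_\alpha\Big)\exp\Big(-\frac{e_1}2-\frac12\sum_{\alpha,\beta\in H_1}s_\alpha s_\beta K_{\alpha\beta}\Big).
\end{equation*}
On $\mathcal E$ the entries $K_{(i,a),(j,b)}=U_{ij}V_{ab}$ are $O(N^{-1/2})$. Expand in these entries to degree $e(H)$; the remainder is $O(N^{-e(H)/2})$. A monomial survives the sum over $s$ only if every $\alpha\in H_1$ occurs in it, so its degree $t$ is at least $e_1/2$. The entries of $\U$ are polynomially bounded in $N$, so the restriction to $\mathcal E$ can be dropped at an exponentially small cost. The entries of $\V$ contribute $O(N^{-t/2})$. Hence (\ref{eq:chi}) follows once we show, for arbitrary indices, that
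\begin{equation}
\label{eq:walks}
\E\Big[\chi_{H_0}(\Y)\prod_{l=1}^tU_{i_lj_l}\Big]=O(n^{(\ell-t-e_0)/2}).
\end{equation}

Expand each entry of $\U$ into non-backtracking walks, and fix the length, $m$ or $m-2$, of each of the $t$ walks. Call these walks \emph{long}. View the edges of $H_0$ as $e_0$ further walks of length one. All $t+e_0$ walks have prescribed endpoints. If they have $E$ steps in total, the normalizing factor is $O(n^{-(E-e_0)/2})$.

A choice of walks has expectation $1$ if every edge is traversed an even number of times, and $0$ otherwise. In the first case the steps can be paired so that paired steps traverse the same edge. Record the pairing and the relative direction within each pair. There are $O(1)$ such patterns. Fix one that is realized by some choice of walks, and glue the abstract paths accordingly. This gives a multigraph with $E/2$ edges, and a choice of walks compatible with the pattern is determined by a labeling of its vertices.

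Each vertex is a class of positions on the paths. The gluing matches the ends of steps in pairs. An inner position carries two ends of steps, and a terminal position carries one. So each class is either a cycle of inner positions or a chain with exactly two terminal positions. Exactly $t+e_0$ vertices therefore have prescribed labels. If $\tau$ components of the multigraph are trees, it has at most $E/2+\tau$ vertices. The pattern thus contributes
\begin{equation}
\label{eq:pattern}
O\big(n^{E/2+\tau-t-e_0}\,n^{-(E-e_0)/2}\big)=O(n^{\tau-t-e_0/2}).
\end{equation}

The edges of $H_0$ are distinct, so no two of them are paired, and every component contains a long walk. A non-backtracking walk in a tree never repeats an edge. So if a tree component contains only one long walk, all steps of that walk are paired with edges of $H_0$, and this uses at least $m-2$ of them. There are at most $\ell$ such components. Every other tree component contains at least two long walks. Hence $\tau\le(t+\ell)/2$, and (\ref{eq:pattern}) gives (\ref{eq:walks}).
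\end{proof}

\section{Exact Independence}
\label{app:exact}
\begin{proof}[Proof of Lemma \ref{lem:alg}]
Group the pairs of injections in $\sigma_H\sigma_G$ according to which vertices are identified. The product of the two characters is the character of the symmetric difference $H'$ of the edge sets. Suppose that $s$ vertices are shared and that $s_0$ of them lose all their edges. Then $v(H')=v(H)+v(G)-s-s_0$. Summing over the labels of the $s_0$ vertices, this overlap contributes $Z_{H'}$ to $Z_HZ_G$ with coefficient $N^{-(s-s_0)/2}(1+O(1/N))$. This proves (i).

If $s=s_0$, the shared vertices form a union of common components. For connected $G$, this means that either nothing is shared or $G$ coincides with a component of $H$. The latter happens in $j_Ga_G$ ways. Thus
\begin{equation*}
Z_{H\sqcup G}=Z_GZ_H-j_Ga_GZ_{H-G}
\end{equation*}
up to a combination of counts with coefficients $O(N^{-1/2})$, where $H-G$ is $H$ with one such component removed. This is the recursion $h_{j+1}=xh_j-jah_{j-1}$. Induction on the number of components, with (i) applied to the error terms, gives (ii).

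Under the uniform measure, $\E Z_H=0$ for every nonempty $H$. By (ii), the mean of every nonconstant product $\prod_Gh_{j_G}(Z_G;a_G)$ tends to zero. The method of moments gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Suppose the claim fails along a sequence of orders $N$ and matrices $\M_1$. Pass to a subsequence on which $Z_G(\M_1)\to x_G$ for all $G\in\mathcal G_k$.

Fix $y\in\mathbb R^{\mathcal G_k}$. By Lemma \ref{lem:alg}(iii), there are deterministic matrices $\M_2^y\in\mathcal M_{N_2}$ with $Z_G(\M_2^y)\to y_G$ for all $G\in\mathcal G_k$. Lemma \ref{lem:alg}(ii) shows that $\Lambda=\max_{H\in\mathcal H_k}|Z_H(\M_2^y)|$ satisfies $\Lambda\le O(1)+O(N^{-1/2})\Lambda$, so $\Lambda$ is bounded. Hence, for $H\in\mathcal H_k$ with $j_G$ components of type $G$,
\begin{equation*}
Z_H(\M_1)\to\prod_Gh_{j_G}(x_G;a_G),\qquad Z_H(\M_2^y)\to\prod_Gh_{j_G}(y_G;a_G).
\end{equation*}

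Let $\nu_y$ be the law of the matrix with diagonal blocks $\M_1$ and $\M_2^y$ and independent fair signs between them. A copy of $H$ contributes to the mean only if each of its components lies within one block. So
\begin{equation*}
\E_{\nu_y}\sigma_H=\sum\sigma_{H'}(\M_1)\sigma_{H''}(\M_2^y),
\end{equation*}
where the sum is over all ways of assigning the components of $H$ to $H'$ and $H''$. Put $\alpha_G=(1-b)^{v(G)/2}$ and $\beta_G=b^{v(G)/2}$. The addition formula for Hermite polynomials, which follows from their generating function, gives
\begin{equation}
\label{eq:Phi}
\E_{\nu_y}Z_H\to\Phi_H(y):=\prod_Gh_{j_G}\big(\alpha_Gx_G+\beta_Gy_G;\,(\alpha_G^2+\beta_G^2)a_G\big).
\end{equation}

The polynomials $\Phi_H$, $H\in\mathcal H_k$, are linearly independent. They all have mean zero when the variables $\alpha_Gx_G+\beta_Gy_G$ are independent centered Gaussians with variances $(\alpha_G^2+\beta_G^2)a_G$. So no nontrivial linear combination of them is nonnegative everywhere. By separation, the origin is an interior point of the convex hull of the range of $\Phi=(\Phi_H)_{H\in\mathcal H_k}$. It is then interior to the convex hull of finitely many values $\Phi(y^1),\dots,\Phi(y^J)$.

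This property survives small perturbations of the $J$ points. By (\ref{eq:Phi}), for large $N$ some mixture $\nu$ of $\nu_{y^1},\dots,\nu_{y^J}$ has $\E_\nu Z_H=0$ for all $H\in\mathcal H_k$. Its atoms are at most $2^{-N_1N_2}$. This contradicts the assumed failure.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:set}]
To $\M\in\mathcal M_N$ attach the integer vector
\begin{equation*}
\omega(\M)=\big((\sigma_H(\M))_{H\in\mathcal H_k},\;N^\gamma1_{\mathcal B}(\M)-1\big).
\end{equation*}
Its dimension is fixed and its entries are $N^{O(1)}$. Put two matrices in the same class if they have the same vector and their orbits under relabeling have the same size. There are at most $N^{O(1)}N!$ classes. Call a class large if it has at least $e^{aN^2/2}$ elements. The other classes have total $\nu$-measure at most $e^{-aN^2/3}$.

Let $\Omega$ consist of the vectors of the large classes and the extra vector $\omega_*=(0,\dots,0,-1)$. By assumption, the origin lies on the segment between $\E_\nu\omega$ and $\omega_*$. Its distance from the convex hull of $\Omega$ is therefore at most $N^{O(1)}e^{-aN^2/3}$.

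The nearest point of the hull lies in the relative interior of a simplex with vertices in $\Omega$. So the squared distance is a ratio of two Gram determinants, both integers of size $N^{O(1)}$. Such a ratio is either zero or at least $N^{-O(1)}$, and hence it is zero. By Cramer's rule in this simplex, there are distinct large classes with vectors $\omega_j$, positive integers $t_j\le N^{O(1)}$, and $t_*\ge0$ such that
\begin{equation*}
\sum_jt_j\omega_j+t_*\omega_*=0.
\end{equation*}
The sum over $j$ is nonempty because $\omega_*\ne0$.

Orbit sizes divide $N!$, and $t_jN!\le e^{aN^2/2}$. From the $j$-th class we can thus select whole orbits containing exactly $t_jN!$ matrices. The union of the selected orbits is invariant under relabeling, and each $\sigma_H$, $H\in\mathcal H_k$, sums to zero on it. So every product of between $1$ and $k$ distinct entries above the diagonal has mean zero on this union, which means that these entries are centered and $k$-wise independent. The last coordinate shows that a proportion at least $N^{-\gamma}$ of the union lies in $\mathcal B$. Fill the diagonal with signs in all $2^N$ ways and scale by $\frac1{2\sqrt N}$ to obtain $\mathcal A_N^k$.
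\end{proof}

\end{document}
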